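\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bV}{\mb V}\newcommand{\bW}{\mb W}\newcommand{\bH}{\mb H}
\newcommand{\bu}{\mb u}\newcommand{\bv}{\mb v}\newcommand{\bw}{\mb w}
\newcommand{\bx}{\mb x}\newcommand{\by}{\mb y}\newcommand{\bz}{\mb z}
\newcommand{\bh}{\mb h}\newcommand{\bo}{\mb o}\newcommand{\bPi}{\bm\Pi}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}_K}

\begin{document}
\title{Relative Error Bounds for NMF on Circular Cones under Weaker
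Separation and without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the columns of a nonnegative matrix lie in $K$ circular cones
whose two largest size angles are $\hat\alpha_1\ge\hat\alpha_2$. Liu and Tan
compute a nonnegative matrix factorization (NMF) with $K$ factors and relative
error at most $\sin\hat\alpha_1$, provided that the axes of the cones are more
than $3\hat\alpha_1+\hat\alpha_2$ apart. We obtain the same conclusion in
polynomial time when this separation is multiplied by $\sqrt3/2$. Unless
$\mathrm P=\mathrm{NP}$, no smaller constant is possible for algorithms that,
like theirs, use one factor per column. We then remove the separation
altogether. For every nonnegative matrix and every fixed $\epsilon>0$, we
compute in polynomial time an NMF with $4K$ factors whose squared error is at
most $1+\epsilon$ times that of the best orthogonal NMF with $K$ factors. The
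comparable guarantees for $k$-means use $O(K\log(1/\epsilon))$ centers.
Finally, we show that with exactly $K$ unrestricted nonnegative factors,
attaining the bound $\sin\hat\alpha_1$ is NP-hard even when the axes are more
than $\hat\alpha_1$ apart.
\end{abstract}

\section{Introduction}
In nonnegative matrix factorization (NMF), one approximates a matrix
$\bV\in\R_+^{F\times N}$ by a product of $\bW\in\R_+^{F\times K}$ and
$\bH\in\R_+^{K\times N}$. We call the inner dimension the number of
\emph{factors}, and $\fro{\bV-\bW\bH}/\fro{\bV}$ the \emph{relative error}.
Minimizing the error is NP-hard~\cite{Vavasis}, already for
$K=2$~\cite{Vandaele}. Algorithms that have error guarantees and run in time
polynomial in $F$, $N$ and $K$ therefore tend to rely on structure in the data.

Liu and Tan~\cite{LT} consider data lying in $K$ circular cones, with size
angles $\hat\alpha_1\ge\hat\alpha_2\ge\cdots$ and angles $\beta_{ij}$ between
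the axes. They show that a factorization with relative error at most
$\sin\hat\alpha_1$ always exists \cite[Theorem 4]{LT}. Their algorithm
\texttt{cr1-nmf}, which clusters the columns and fits a rank-one matrix to each
cluster, finds one \cite[Theorem 5]{LT} if the condition
\begin{equation}
\min_{i\ne j}\beta_{ij}>c\,(3\hat\alpha_1+\hat\alpha_2)
\tag{$\mathrm G_c$}\label{eq:G}
\end{equation}
holds with $c=1$. The value $\sin\hat\alpha_1$ cannot be lowered
(Remark~\ref{rem:tight}). This paper asks how much of the hypothesis is needed
to attain it efficiently.

\subsection{Main Contributions}
\subsubsection{Weaker Separation}
Theorem~\ref{thm:sep} attains the bound of Liu and Tan, with the same number of
factors, for $c=\sqrt3/2$. For cones of a common size angle $\alpha$, the
required separation drops from $4\alpha$ to $2\sqrt3\,\alpha$. Once $c<1$, the
two closest columns may belong to different cones, so we work with triples of
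columns. We show that if three normalized columns fit in a cone of size angle
$\hat\alpha_1$, then the closest two of them come from the same cone of the
model. Joining these pairs leaves each cluster in at most two pieces, and a
minimum-weight matching completes the clustering.

\subsubsection{No Separation}
Theorem~\ref{thm:free} makes no assumption on $\bV$ other than nonnegativity.
With $4K$ factors, it comes within $1+\epsilon$ of the least squared error
attainable by $K$ clusters and rank-one fits. For $K$ cones in arbitrary
position, the relative error is thus at most
$\sqrt{1+\epsilon}\,\sin\hat\alpha_1$. The number of factors does not depend on
$\epsilon$. The reason is that NMF lets a column use several factors, and we
show that the resulting gain pays for the mistakes of an approximate clustering.

\subsubsection{Hardness}
Theorem~\ref{thm:hard1} shows that $\sqrt3/2$ is the exact threshold for
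factorizations that use one factor per column: the task is NP-hard for every
smaller constant. Theorem~\ref{thm:hard2} shows that for arbitrary nonnegative
factorizations with $K$ factors it is NP-hard at $c=1/4$.

\subsection{Related Work}
\subsubsection{NMF with Guarantees}
The best known structural assumption is separability~\cite{DS,AGKM}; its
relation to the cone model is discussed in~\cite{LT}. Factorizations with one
factor per column are known as orthogonal NMF~\cite{Ding}. Asteris et
al.~\cite{APD} give an approximation scheme for this problem whose running time
is exponential in $K$. Charikar and Hu~\cite{CH} turn an $r$-approximation for
weighted $k$-means into a $2r$-approximation of the squared error. The smallest
ratio for Euclidean $k$-means that we know of in the literature is
$3+\ln2+\epsilon$~\cite{Anand}. This route uses $K$ factors and no separation,
but loses a constant factor in the error.

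\subsubsection{Clustering under Separation}
For balls of equal radius, a separation of four radii guarantees that each point
is three times closer to its own center than to any other. Three is the known
threshold for such margin conditions, and single linkage succeeds above
it~\cite{ABS,AKB}. Theorem~\ref{thm:sep} goes below this margin by using the
common bound on the radii. Matching has been used before to handle clusters of
two points, for example in~\cite{Fomin}. Our first reduction uses chains of
points, in the manner of Feder and Greene~\cite{FG} and Vattani~\cite{Vattani};
what has to be added is control of the separation.

\subsubsection{Clustering with Extra Centers}
The results closest to Theorem~\ref{thm:free} are those of Makarychev et
al.~\cite{MMSW} and Hsu and Telgarsky~\cite{HT}, who approximate $k$-means within
$1+\epsilon$ using $O(K\log(1/\epsilon))$ centers. From~\cite{HT} we take the
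greedy selection among $N^{O(1/\epsilon)}$ candidates, which rests on the
sampling argument of~\cite{IKI} and the greedy analysis of~\cite{NWF}. We also
use Ward's merging rule~\cite{Ward} and a local search in the spirit
of~\cite{Kanungo}. Our contribution is the comparison of the merging cost with
the gain from mixing factors, which removes the $\log(1/\epsilon)$.

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\sigma_i$ for
the $i$-th largest singular value, and $\mb 1$ for the all-ones vector. The
columns $\bv_n$ of $\bV$ are assumed to be nonzero, since zero columns can be
discarded, and $\bx_n:=\bv_n/\|\bv_n\|$. The submatrix of columns indexed by $I$
is $\bV_I$. Throughout, $K\ge2$. In running times, singular value decompositions
and nonnegative least squares problems count as exact polynomial-time operations.

\section{Problem Formulation}
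This section fixes the model, proves the geometric lemma behind
Theorem~\ref{thm:sep}, and collects the facts we need about rank-one fits.

\subsection{The Geometric Assumption}
\begin{definition}
For a unit vector $\bu\in\R_+^F$ and $\alpha\in(0,\pi/2)$, the \emph{circular
cone} with \emph{axis} $\bu$ and \emph{size angle} $\alpha$ is
$\mathcal C(\bu,\alpha):=\{\bx\ne\mb0:\angle(\bx,\bu)\le\alpha\}$.
\end{definition}

In the cone model, every column lies in one of the cones
$C_k=\mathcal C(\bu_k,\alpha_k)$, $k\in[K]$. We put
$\beta_{ij}=\angle(\bu_i,\bu_j)$ and abbreviate the two largest size angles by
$a:=\hat\alpha_1$ and $b:=\hat\alpha_2$. The cones are not given to the
algorithms. If \eqref{eq:G} holds with $c=\sqrt3/2$, then $\beta_{ij}>a+b$, so
the cones are disjoint.

\begin{lemma}\label{lem:triple}
Assume \eqref{eq:G} with $c=\sqrt3/2$. Let $\bx,\by,\bz$ be normalized columns,
all within angle $a$ of some unit vector $\bo$. If
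$\|\bx-\bz\|\le\min\{\|\bx-\by\|,\|\by-\bz\|\}$, then $\bx$ and $\bz$ lie in the
same cone $C_k$.
\end{lemma}
\begin{IEEEproof}
Suppose that they do not. We find two axes at angle at most
$\theta:=\frac{\sqrt3}{2}(3a+b)$, which is a contradiction.

\emph{Case 1: the three points lie in three different cones}, say
$C_1,C_2,C_3$. Write $\bu_i=(\cos t_i)\bo+(\sin t_i)\mb p_i$, where $\mb p_i$ is
a unit vector orthogonal to $\bo$ and $0\le t_i\le a+\alpha_i$. The map
$t\mb p\mapsto(\cos t)\bo+(\sin t)\mb p$ from $\bo^\perp$ to the sphere does not
increase lengths of curves, because its differential has singular values $1$ and
$|\sin t|/t$. Hence
\[
\sum_{i<j\le3}\beta_{ij}^2\le\sum_{i<j\le3}\|t_i\mb p_i-t_j\mb p_j\|^2
\le3\sum_{i\le3}t_i^2\le3\big(4a^2+2(a+b)^2\big).
\]
Since $\theta^2-4a^2-2(a+b)^2=(a-b)(3a+5b)/4\ge0$, some $\beta_{ij}$ is at most
$\theta$.

\emph{Case 2: $\by$ shares a cone with $\bx$ or $\bz$.} By symmetry, assume
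$\bx,\by\in C_i$ and $\bz\in C_j$ with $j\ne i$, and put $\bu=\bu_i$. In any
quadrilateral in Euclidean space, the squared diagonals sum to at most the sum of
the squared sides. For the quadrilaterals $(\bu,\bx,\bo,\by)$ and
$(\bu,\bx,\bz,\bo)$ this reads
\begin{align*}
\|\bu-\bo\|^2+\|\bx-\by\|^2&\le
\|\bu-\bx\|^2+\|\bx-\bo\|^2+\|\bo-\by\|^2+\|\by-\bu\|^2,\\
\|\bu-\bz\|^2+\|\bx-\bo\|^2&\le
\|\bu-\bx\|^2+\|\bx-\bz\|^2+\|\bz-\bo\|^2+\|\bo-\bu\|^2.
\end{align*}
Add these and use $\|\bx-\bz\|\le\|\bx-\by\|$. As a chord is no longer than its
arc,
\[
\|\bu-\bz\|^2\le2\|\bu-\bx\|^2+\|\bu-\by\|^2+\|\bo-\by\|^2+\|\bo-\bz\|^2
\le3\alpha_i^2+2a^2 .
\]
The axes are nonnegative, so $\theta<\pi/2$ and $a<\pi/(3\sqrt3)$. Thus
$\|\bu-\bz\|/2\le\sqrt5\,a/2<0.676$. On $[0,0.676]$ we have
$\arcsin t\le1.1\,t$, by convexity and $\sin0.7436>0.676$. Therefore
\[
\beta_{ij}\le\angle(\bu,\bz)+\alpha_j\le1.1\sqrt{3\alpha_i^2+2a^2}+\alpha_j .
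\]
If $\alpha_j\le b$, the right side is at most
$2.46a+b\le(2\sqrt3-1)a+b\le\theta$. Otherwise $\alpha_i\le b$, and the right
side is at most $1.1\sqrt{3b^2+2a^2}+a$. This expression is convex in
$b\in[0,a]$, while $\theta$ is affine in $b$. At $b=0$ it is below
$2.56a<\frac{3\sqrt3}{2}a$, and at $b=a$ it is below $3.46a<2\sqrt3\,a$. So
$\beta_{ij}\le\theta$ in this case too.
\end{IEEEproof}

\subsection{Partitions and Rank-One Fits}
For nonempty $I\subseteq[N]$, let $\err(I):=\fro{\bV_I}^2-\sigma_1^2(\bV_I)$. The
following is a standard consequence of the Eckart--Young and Perron--Frobenius
theorems; see \cite[Lemma 3]{LT}.

\begin{lemma}\label{lem:r1}
There is a unit vector $\bh_I\in\R_+^N$, supported in $I$, such that
$\bw_I:=\bV\bh_I$ has norm $\sigma_1(\bV_I)$ and
\[
\err(I)=\sum_{n\in I}\|\bv_n-h_I(n)\bw_I\|^2
=\sum_{n\in I}\dist^2(\bv_n,\R\bw_I)
=\min_{\bw}\sum_{n\in I}\dist^2(\bv_n,\R\bw).
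\]
\end{lemma}

For disjoint $I$ and $J$, it follows that the \emph{merging cost}
$\Delta(I,J):=\err(I\cup J)-\err(I)-\err(J)$ is nonnegative. For a partition
$\cP$ of $[N]$, put
\[
\bPi_\cP:=\sum_{I\in\cP}\bh_I\bh_I^T,\qquad
\err(\cP):=\sum_{I\in\cP}\err(I)=\fro{\bV-\bV\bPi_\cP}^2 .
\]
The matrix $\bPi_\cP$ is an orthogonal projection with nonnegative entries, and
$\bV\bPi_\cP=\sum_I\bw_I\bh_I^T$ is an NMF with $|\cP|$ factors. Call an NMF
\emph{orthogonal} if each column of $\bH$ has at most one nonzero entry. By
Lemma~\ref{lem:r1}, the least squared error of an orthogonal NMF with $K$ factors
is $\OPT:=\min_{|\cP|\le K}\err(\cP)$.

In the cone model, choose $k(n)$ with $\bv_n\in C_{k(n)}$, and let $\cP^\circ$ be
the partition of $[N]$ according to $k(n)$. As in \cite[Theorem 4]{LT},
\begin{equation}\label{eq:chain}
\OPT\le\err(\cP^\circ)\le\sum_{n}\|\bv_n\|^2\sin^2\angle(\bv_n,\bu_{k(n)})
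\le\fro{\bV}^2\sin^2\hat\alpha_1 .
\end{equation}

\begin{remark}\label{rem:tight}
Let $\alpha\le\pi/4$. In each of $K$ mutually orthogonal coordinate planes, take
the two unit vectors at angle $\alpha$ from the diagonal. The resulting matrix
has squared singular values $2\cos^2\alpha$ and $2\sin^2\alpha$, each $K$ times.
Every approximation of rank $K$ therefore has relative error at least
$\sin\alpha$, although the axes are orthogonal.
\end{remark}

\section{The Error Bound under Weaker Separation}
For distinct $p,q,r\in[N]$, let $\rho(p,q,r)$ be the least $t$ such that
$\bx_p,\bx_q,\bx_r$ are within angle $t$ of one unit vector. Its cosine is the
norm of the point of $\operatorname{conv}\{\bx_p,\bx_q,\bx_r\}$ nearest to the
origin, so it is easily computed. Define
\[
\rho(p,q):=\min\big\{\rho(p,q,r):\ r\notin\{p,q\},\
\|\bx_p-\bx_q\|\le\min\{\|\bx_p-\bx_r\|,\|\bx_q-\bx_r\|\}\big\},
\]
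with $\min\emptyset=\infty$. For $t\in\R$, let $\cQ_t$ be the partition of $[N]$
into the connected components of the graph whose edges are the pairs with
$\rho(p,q)\le t$. These partitions are nested, so at most $N$ of them are
distinct.

\begin{algorithm}[ht]
\caption{Linkage of triples, matching, and rank-one NMF}\label{alg:sep}
\textbf{Input}: $\bV\in\R_+^{F\times N}$ and $K$.
\begin{enumerate}
\item Compute the distinct partitions $\cQ_t$.
\item For each of them that has $m\le2K$ blocks, find a matching of the blocks
with exactly $\max\{m-K,0\}$ pairs and least total merging cost. Merge the
matched pairs.
\item Among the resulting partitions, choose $\cP$ with least $\err(\cP)$. Output
the factorization $\sum_{I\in\cP}\bw_I\bh_I^T$, padded with zero factors if
$|\cP|<K$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sep}
Suppose that the columns of $\bV\in\R_+^{F\times N}$ lie in $K$ circular cones
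with
\[
\min_{i\ne j}\beta_{ij}>\tfrac{\sqrt3}{2}(3\hat\alpha_1+\hat\alpha_2).
\]
Then Algorithm~\ref{alg:sep} returns, in time polynomial in $F$, $N$ and $K$, an
orthogonal NMF with $K$ factors such that
$\fro{\bV-\bW\bH}^2\le\err(\cP^\circ)$. In particular,
\[
\frac{\fro{\bV-\bW\bH}}{\fro{\bV}}\le\max_{k\in[K]}\sin\alpha_k .
\]
\end{theorem}
\begin{IEEEproof}
Consider $\cQ_a$, and let $m$ be its number of blocks. By
Lemma~\ref{lem:triple}, every pair with $\rho(p,q)\le a$ lies in one block of
$\cP^\circ$. Thus $\cQ_a$ refines $\cP^\circ$.

Any three indices in one block of $\cP^\circ$ satisfy $\rho(p,q,r)\le a$, so the
closest two of them are joined by an edge. Hence every block of $\cP^\circ$
consists of at most two blocks of $\cQ_a$. It follows that $m\le2K$, and that
$\cP^\circ$ arises from $\cQ_a$ by merging along a matching with
$m-|\cP^\circ|\ge\max\{m-K,0\}$ pairs. Merging costs are nonnegative, so dropping
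surplus pairs does not increase the error. Step 2 therefore obtains from $\cQ_a$
a partition with at most $K$ blocks and error at most $\err(\cP^\circ)$. The
relative error bound follows from \eqref{eq:chain}.

The algorithm examines $O(N^3)$ triples. Fewer than $2N$ distinct blocks occur
in the partitions $\cQ_t$, so $O(N^2)$ singular value decompositions suffice.
Each of the at most $N$ matching problems becomes a minimum-weight perfect
matching problem after adding dummy vertices, and is solvable in polynomial
time~\cite{Edmonds}.
\end{IEEEproof}

\section{The Error Bound without Separation}
We now drop the cone model. Let $\epsilon\in(0,1]$ and
$s:=\lceil2/\epsilon\rceil$, and define the candidate set
\[
\cZ:=\{\bx_{n_1}+\dots+\bx_{n_s}:\ n_1,\dots,n_s\in[N]\}.
\]
We assume $N>4K$, since otherwise $\bV=\bV\mb I$ is an exact factorization with
at most $4K$ factors. We write $\operatorname{cone}(\cdot)$ for the set of
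nonnegative combinations of the listed columns.

\begin{algorithm}[ht]
\caption{NMF with $4K$ factors}\label{alg:free}
\textbf{Input}: $\bV\in\R_+^{F\times N}$, $K$ and $\epsilon$.
\begin{enumerate}
\item Starting from singletons, repeatedly merge two blocks of least merging cost
until $3K$ blocks remain. Call the result $\cP$, and fix
$\delta:=\err(\cP)/(sKN^2)$.
\item Form $\cP'$ from $\cP$ by merging two blocks of least merging cost. For
each $\bz\in\cZ$, assign every column to the nearest of the lines $\R\bz$ and
$\R\bw_I$, $I\in\cP'$, and split blocks arbitrarily if fewer than $3K$ are
nonempty. Let $\cP''$ be the resulting partition of least error. If
$\err(\cP'')<\err(\cP)-\delta$, replace $\cP$ by $\cP''$ and repeat this step.
\item Let $\bW_0$ have the columns $\bw_I$, $I\in\cP$. For $S\subseteq\cZ$ put
\[
\Phi(S):=\sum_{n}\ \min_{\bz\in S\cup\{\mb0\}}
\dist^2\big(\bv_n,\operatorname{cone}(\bW_0,\bz)\big).
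\]
Starting from $S=\emptyset$, add $K$ times an element of $\cZ$ that makes $\Phi$
smallest.
\item Output $\bW:=[\bW_0,S]$ and a minimizer $\bH\ge0$ of $\fro{\bV-\bW\bH}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:free}
For every $\bV\in\R_+^{F\times N}$, Algorithm~\ref{alg:free} runs in time
$N^{\lceil2/\epsilon\rceil}\operatorname{poly}(F,N,1/\epsilon)$ and returns an
NMF with at most $4K$ factors such that
\[
\fro{\bV-\bW\bH}^2\le(1+\epsilon)\,\OPT .
\]
In particular, if the columns lie in any $K$ circular cones, which may overlap,
the relative error is at most $\sqrt{1+\epsilon}\,\max_k\sin\alpha_k$.
\end{theorem}

The proof needs two lemmas. Fix a partition $\cP^*$ with at most $K$ blocks and
$\err(\cP^*)=\OPT$, and write $\bPi^*:=\bPi_{\cP^*}$. The first lemma adapts the
sampling argument of~\cite{IKI} to rank-one fits. Its randomness is used only in
the analysis.

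\begin{lemma}\label{lem:sample}
There is a random matrix $\mb Q=\sum_{I\in\cP^*}\mb q_I\bh_I^T$, where each
$\mb q_I$ is a positive multiple of some $\bz_I\in\cZ$, such that
$\mathbb E\mb Q=\bV\bPi^*$ and $\mathbb E\fro{\mb Q-\bV\bPi^*}^2\le\OPT/s$.
\end{lemma}
\begin{IEEEproof}
For $I\in\cP^*$, let $\zeta:=\sum_nh_I(n)\|\bv_n\|$. By Cauchy--Schwarz,
$0<\zeta\le\fro{\bV_I}$. Draw $n_1,\dots,n_s$ independently, choosing $n$ with
probability $h_I(n)\|\bv_n\|/\zeta$, and put
$\mb q_I:=\frac\zeta s\sum_i\bx_{n_i}$. Then $\mathbb E\mb q_I=\bw_I$ and
\[
\mathbb E\|\mb q_I-\bw_I\|^2=(\zeta^2-\|\bw_I\|^2)/s\le\err(I)/s .
\]
Sum over $I$, using that the $\bh_I$ are orthonormal.
\end{IEEEproof}

\begin{lemma}\label{lem:merge}
If $\cP$ has $m>K$ blocks, then the least merging cost $\tau$ of two of its
blocks satisfies
\[
(m-K)\,\tau\le\fro{\bV\bPi_\cP(\mb I-\bPi^*)}^2 .
\]
\end{lemma}
\begin{IEEEproof}
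Let the blocks be $I_1,\dots,I_m$, with vectors $\bh_j$ and $\bw_j$, and put
$\mb U:=[\bw_1,\dots,\bw_m]$. For $i\ne j$ we have
$[\bw_i,\bw_j]=\bV[\bh_i,\bh_j]$, where $\bh_i,\bh_j$ are orthonormal and
supported in $I_i\cup I_j$. Hence
$\sigma_1([\bw_i,\bw_j])\le\sigma_1(\bV_{I_i\cup I_j})$, and
\[
\tau\le\|\bw_i\|^2+\|\bw_j\|^2-\sigma_1^2(\bV_{I_i\cup I_j})
\le\sigma_2^2([\bw_i,\bw_j]).
\]
So every $2\times2$ principal submatrix of $\mb G:=\mb U^T\mb U-\tau\mb I$ is
positive semidefinite, which means $G_{ii}\ge0$ and $G_{ij}^2\le G_{ii}G_{jj}$.
For nonempty $J\subseteq[m]$, the principal submatrix $\mb G_{JJ}$ thus satisfies
$\lambda_{\max}(\mb G_{JJ})\le\fro{\mb G_{JJ}}\le\operatorname{tr}\mb G_{JJ}$.
Consequently, for every line $L$ through the origin,
\begin{equation}\label{eq:group}
\sum_{j\in J}\dist^2(\bw_j,L)\ge\fro{\mb U_J}^2-\sigma_1^2(\mb U_J)
\ge(|J|-1)\tau .
\end{equation}

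For $n\in I\in\cP^*$, column $n$ of $\bV\bPi_\cP\bPi^*$ is a multiple of
$\bV\bPi_\cP\bh_I$. All these columns therefore lie on $K$ lines
$L_1,\dots,L_K$ through the origin. For $n\in I_j$, column $n$ of $\bV\bPi_\cP$
is $h_j(n)\bw_j$. Since $\|\bh_j\|=1$,
\[
\fro{\bV\bPi_\cP(\mb I-\bPi^*)}^2\ge\sum_{j=1}^m\min_k\dist^2(\bw_j,L_k).
\]
Group the indices $j$ by their nearest line and apply \eqref{eq:group} to each of
the at most $K$ groups.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
Write $\omega:=\OPT$. Step 2 replaces $\cP$ at most $sKN^2$ times and
$|\cZ|\le N^s$, which gives the running time. We bound the error by following the
steps.

\emph{Step 1.} Every partition $\cP$ satisfies
\[
\fro{\bV\bPi_\cP(\mb I-\bPi^*)}^2
\le\big(\fro{\bV\bPi_\cP-\bV}+\fro{\bV(\mb I-\bPi^*)}\big)^2
\le2(\err(\cP)+\omega).
\]
By Lemma~\ref{lem:merge}, a merge from $m$ blocks multiplies $\err(\cP)+\omega$
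by at most $1+2/(m-K)$. The initial error is zero, and
$\prod_{i=1}^{N-1}(1+2/i)\le N^2$. So Step 1 ends with $\err(\cP)\le N^2\omega$,
and $\delta\le\omega/(sK)$.

\emph{Step 2.} From now on, $\cP,\cP',\cP''$ are the partitions in the last
execution of Step 2. Put
\[
\mb A:=\bV\bPi_\cP,\qquad\mb E:=\bV(\mb I-\bPi^*),\qquad
\mb D:=\mb A(\mb I-\bPi^*),\qquad\mb B:=(\bV-\mb A)\bPi^*,
\]
and let $g:=\operatorname{tr}(\mb E^T\mb D)$. In the Frobenius inner product,
$\mb B$ is orthogonal to $\mb E$ and $\mb D$. Also $\fro{\mb E}^2=\omega$ and
$\bV-\mb A=\mb E+\mb B-\mb D$, so
\begin{equation}\label{eq:expand}
\err(\cP)=\omega+\fro{\mb B}^2+\fro{\mb D}^2-2g .
\end{equation}
Lemma~\ref{lem:merge} with $m=3K$ gives
$\err(\cP)\le\err(\cP')\le\err(\cP)+\fro{\mb D}^2/(2K)$.

By Lemma~\ref{lem:sample}, some outcome of $\mb Q$ has
$\fro{\bV-\mb Q}^2\le(1+1/s)\omega$. Let $r_n$ be the squared error of column $n$
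under $\cP'$. The difference $\err(\cP')-\err(\cP'')$ is nonnegative. For each
$I\in\cP^*$, the trial $\bz=\bz_I$ shows that it is also at least
$\sum_{n\in I}(r_n-\|\bv_n-h_I(n)\mb q_I\|^2)$. Summing over the at most $K$
blocks $I$ gives
\[
K\big(\err(\cP')-\err(\cP'')\big)\ge\err(\cP')-\fro{\bV-\mb Q}^2
\ge\err(\cP)-(1+1/s)\omega .
\]
The stopping rule says that $\err(\cP'')\ge\err(\cP)-\delta$, so the left side is
at most $\frac12\fro{\mb D}^2+\omega/s$. With \eqref{eq:expand}, this yields
\begin{equation}\label{eq:local}
\fro{\mb B}^2-2g\le\frac{2\omega}{s}-\frac12\fro{\mb D}^2 .
\end{equation}

\emph{Step 3.} Let $\mb Q$ be random again, and put $S^*:=\{\bz_I:I\in\cP^*\}$.
For every $T\subseteq\cZ$, the inequality
\[
\Phi(T)-\Phi(S^*)\le\sum_{\bz\in S^*}\big(\Phi(T)-\Phi(T\cup\{\bz\})\big)
\]
holds column by column. A greedy addition that turns $T$ into $T'$ therefore
satisfies $\Phi(T')-\Phi(S^*)\le(1-1/K)(\Phi(T)-\Phi(S^*))$. Since
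$(1-1/K)^K<3/8$ and $\Phi(\emptyset)\ge\Phi(S^*)$, the final set $S$ satisfies
\begin{equation}\label{eq:greedy}
\Phi(S)\le\tfrac38\Phi(\emptyset)+\tfrac58\,\mathbb E\Phi(S^*).
\end{equation}

We bound both terms by mixing factors. The columns of $\mb A$ lie in
$\operatorname{cone}(\bW_0)$. So do those of $\mb A\bPi^*$, because $\bPi^*$ is
nonnegative. Hence
\begin{align}
\Phi(\emptyset)&\le\fro{\bV-\tfrac35\mb A-\tfrac25\mb A\bPi^*}^2
=\fro{\mb E+\mb B-\tfrac35\mb D}^2\notag\\
&=\omega-\tfrac65g+\fro{\mb B}^2+\tfrac9{25}\fro{\mb D}^2 .\label{eq:mix0}
\end{align}
For $n\in I\in\cP^*$, column $n$ of $\frac25\mb A+\frac35\mb Q$ lies in
$\operatorname{cone}(\bW_0,\bz_I)$. By Lemma~\ref{lem:sample},
\begin{align}
\mathbb E\Phi(S^*)&\le\mathbb E\fro{\bV-\tfrac25\mb A-\tfrac35\mb Q}^2
\le\fro{\mb E+\tfrac25(\mb B-\mb D)}^2+\frac{9\omega}{25s}\notag\\
&=\omega-\tfrac45g+\tfrac4{25}\big(\fro{\mb B}^2+\fro{\mb D}^2\big)
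+\frac{9\omega}{25s}.\label{eq:mix1}
\end{align}
Insert \eqref{eq:mix0} and \eqref{eq:mix1} into \eqref{eq:greedy}, and then use
\eqref{eq:local}:
\begin{align*}
\Phi(S)&\le\omega+\frac{19}{40}\big(\fro{\mb B}^2-2g\big)
+\frac{47}{200}\fro{\mb D}^2+\frac{9\omega}{40s}\\
&\le\Big(1+\frac{47}{40s}\Big)\omega-\frac1{400}\fro{\mb D}^2
\le(1+\epsilon)\omega .
\end{align*}
The output of Step 4 has squared error at most $\Phi(S)$. The statement about
cones follows from \eqref{eq:chain}.
\end{IEEEproof}

\begin{remark}
The probabilistic upper bound \cite[Theorem 6]{LT} is proved by estimating the
sum in \eqref{eq:chain} relative to $\fro{\bV}^2$, and that estimate does not use
separation. The bound therefore also holds for Algorithm~\ref{alg:sep} with
$c=\sqrt3/2$. Up to the factor $\sqrt{1+\epsilon}$, it holds for
Algorithm~\ref{alg:free} with no separation.
\end{remark}

\section{Hardness Theorems}
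The constant in Theorem~\ref{thm:sep} is optimal for orthogonal factorizations.
These include the output of every method that clusters the columns and then fits
rank-one matrices.

\begin{theorem}\label{thm:hard1}
Fix $c<\sqrt3/2$. Given a rational nonnegative matrix $\bV$, an integer $K$ and a
rational $\alpha$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item The columns lie in $K$ circular cones of size angle $\alpha$ that satisfy
\eqref{eq:G}.
\item Every orthogonal NMF with $K$ factors has relative error greater than
$\alpha$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds
an orthogonal NMF with $K$ factors and relative error at most $\sin\hat\alpha_1$
under \eqref{eq:G}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

Even when $\bH$ is unrestricted, a separation proportional to the size angle is
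needed to attain the exact bound with $K$ factors.

\begin{theorem}\label{thm:hard2}
Given a matrix $\bV$ with entries in $\{0,1,2\}$, an integer $K$ and the rational
number $\sin^2\alpha$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item The columns lie in $K$ circular cones of size angle $\alpha$ with
$\min_{i\ne j}\beta_{ij}>\alpha$.
\item Every NMF with $K$ factors has relative error greater than $\sin\alpha$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

\section{Conclusion and Future Work}
\subsection{Summary of Contributions}
Clustering followed by rank-one NMF attains the relative error
$\sin\hat\alpha_1$ in polynomial time under \eqref{eq:G} for $c\ge\sqrt3/2$, and
for no smaller constant unless $\mathrm P=\mathrm{NP}$. If $4K$ factors and a
loss of $1+\epsilon$ are allowed, no separation is needed.

\subsection{Future Work and Open Problems}
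\begin{enumerate}
\item For unrestricted NMF with $K$ factors, we have only located the threshold
for $c$ between $1/4$ and $\sqrt3/2$. Do disjoint cones suffice?
\item How far can $4K$ be reduced in Theorem~\ref{thm:free}?
Theorem~\ref{thm:hard2} concerns the exact bound, and does not exclude a
$(1+\epsilon)$ guarantee with $K$ factors.
\item Both algorithms are much slower than \texttt{cr1-nmf}, and we have not
tested them numerically. Their use as initializers would require faster versions.
\end{enumerate}

\appendices
\section{Proof of Theorem~\ref{thm:hard1}}\label{app:1}
The following problem is NP-complete~\cite{Gonzalez}. Given $\nu$ elements, with
$3\mid\nu$, and $\nu$ three-element sets such that each element lies in exactly
three sets, decide whether some of the sets cover every element exactly once. By
taking disjoint copies, we may assume that $\nu$ exceeds any given constant. We
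first encode an instance by points in Euclidean space, and then turn the points
into columns.

\subsection{The Wires}
The incidence graph of sets and elements is cubic and bipartite, so we can
properly color its edges with three colors in polynomial time. Work in
$\R^{2\nu}\times\R^2$. Place each node $v$ at
$\mb p_v:=(\Lambda\mb e_v,\mb0)$, where $\Lambda:=5\sqrt{3/2}$, so that any two
nodes are $5\sqrt3$ apart. Let $\mb a_1,\mb a_2,\mb a_3$ be unit vectors in
$\{\mb0\}\times\R^2$ with sum zero.

For an edge of color $i$ from a set $S$ to an element $x$, put
$\mb g:=(\mb p_x-\mb p_S)/(5\sqrt3)$. Its \emph{wire} is the polygonal path from
$\mb p_S$ to $\mb p_x$ with the successive displacements
\[
5\mb a_i,\qquad2\mb a_i+2\sqrt3\,\mb g,\qquad-3\mb a_i+3\sqrt3\,\mb g,
\qquad-4\mb a_i .
\]
These four segments have lengths $5,4,6,4$. Let $\Gamma$ be the union of the
wires.

\begin{lemma}\label{lem:wire}
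Two points at distance at least $4$ along $\Gamma$ are at Euclidean distance at
least $2\sqrt3$.
\end{lemma}
\begin{IEEEproof}
This is clear for points on one segment. Segments with a common endpoint meet at
$120^\circ$, and for them it follows from $t^2+tt'+t'^2\ge\frac34(t+t')^2$. We
show that any other two segments are at least $4$ apart.

A first or last segment lies in a plane $\{\Lambda\mb e_v\}\times\R^2$. Two such
segments either share a node or are at least $5\sqrt3$ apart. Now take a second
or third segment of a wire of color $i$. Its component in $\R^2$ is $t\mb a_i$
with $t\ge4$. A wire of color $j\ne i$ has components $t'\mb a_j$ with $t'\ge0$,
and $\|t\mb a_i-t'\mb a_j\|\ge4$. Another wire of color $i$ has different end
nodes, so the components in $\R^{2\nu}$ have disjoint supports and norms at least
$\Lambda/\sqrt2$. The distance is then at least $\Lambda>4$. Finally, within one
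wire, projection onto the intermediate segment shows that the first and third
segments are at least $4$ apart, and the second and fourth at least $6$ apart.
\end{IEEEproof}

\subsection{The Points}
Parametrize each wire by arclength, from $0$ at its set to $19$ at its element.
The \emph{data points} are the points at odd positions. There are $N=28\nu$ of
them, each element node being counted once. The \emph{hubs} are the points at
even positions. The \emph{star} of a hub consists of the data points at distance
$1$ from it along $\Gamma$. It has three points if the hub is a set node, and two
otherwise. The corners are at the odd positions $5,9,15$, so every star lies on
the unit sphere about its hub and has the hub as its mean.

The data points can be partitioned into stars if and only if an exact cover
exists. Indeed, if the star of $\mb p_S$ is used, each wire of $S$ must use the
pairs $(3,5),\dots,(15,17)$ and does not cover its element. If that star is not
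used, each wire of $S$ must use $(1,3),\dots,(17,19)$ and covers its element. So
we obtain a partition exactly when the sets whose stars are unused form an exact
cover.

Call a data point \emph{light} if its position is $1$ modulo $4$. Give light
points the weight $\psi=1/3$ and the other data points the weight $\psi=2/3$.
Every star has weight $1$. Let $K:=41\nu/3$ be the total weight. For a nonempty
set $C$ of data points, put
\[
\cost(C):=\min_{\by'}\sum_{\by\in C}\|\by-\by'\|^2
=\frac1{|C|}\sum_{\{\by,\by'\}\subseteq C}\|\by-\by'\|^2,
\]
and $\xi(C):=\cost(C)-|C|-4\psi(C)+4$.

\begin{lemma}\label{lem:slack}
If $C$ is a star, then $\xi(C)=0$. Otherwise $\xi(C)\ge1/3$.
\end{lemma}
\begin{IEEEproof}
A star has $\cost(C)=|C|$ and $\psi(C)=1$. Suppose that $C$ is not a star, and
let $m:=|C|$. Call two data points \emph{neighbors} if they share a star.
Neighbors have squared distance $3$ or $4$. All other pairs have squared distance
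at least $12$, by Lemma~\ref{lem:wire}. The neighbor graph has maximum degree
three, and its only triangles are the three-point stars, which are disjoint.

If $m=1$, then $\xi(C)\ge3-8/3=1/3$. If $C$ consists of two points of a
three-point star, then $\xi(C)=5/6$. If it consists of two non-neighbors, then
$\xi(C)\ge8/3$.

Let $m\ge3$, and let $C$ contain $q$ pairs of neighbors and $l$ light points.
Charge each two-point star to its light point, and each side of a triangle to its
first endpoint in a fixed cyclic order. Only light points are charged, each at
most twice, so $q\le2l$. From $\cost(C)\ge6(m-1)-9q/m$ and $\psi(C)=(2m-l)/3$ we
get
\[
\xi(C)\ge\frac{7m}3-2-q\Big(\frac9m-\frac23\Big).
\]
For $m=3$ we have $q\le2$, so $\xi(C)\ge1/3$. For $m=4$ we have $q\le4$, because
no two triangles share a side, so $\xi(C)\ge1$. For $m\ge5$ we have
$0\le q\le3m/2$, so $\xi(C)\ge\min\{7m/3-2,\ 10m/3-31/2\}>1$.
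\end{IEEEproof}

A partition into $k\le K$ blocks $C$ has total cost $N+4(K-k)+\sum_C\xi(C)$. If
there is no exact cover, this is at least $N+1/3$. If there is an exact cover,
the data points are partitioned into stars, whose number is $K$ by counting
weight. Hubs of disjoint stars are at least $4$ apart along $\Gamma$, hence at
least $2\sqrt3$ apart in space.

\subsection{The Matrix}
Add $7$ to each of the last two coordinates. Then $\Gamma$ lies in the
nonnegative orthant and in the ball of radius $25$ about the origin. Put
$\eta:=1/N$ and $\alpha:=\eta(1+\eta/7)$. For each data point $\by$, choose a
nonnegative rational $\tilde\by$ of polynomial bit length with
$\|\tilde\by-\by\|\le\eta^2$, and make $(1;\eta\tilde\by)$ a column of $\bV$.

For $\|\by\|,\|\by'\|\le26$, the Gram determinant of $(1;\eta\by)$ and
$(1;\eta\by')$ is
\[
\eta^2\|\by-\by'\|^2+\eta^4\big(\|\by\|^2\|\by'\|^2-(\by^T\by')^2\big),
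\]
and the bracket lies between $0$ and $\|\by\|^2\|\by-\by'\|^2$. Thus the angle
between these two vectors, and the distance from either one to the line spanned
by the other, are both
\begin{equation}\label{eq:lift}
\eta\|\by-\by'\|\,(1+O(\eta^2)).
\end{equation}
Here and below, the implied constants are absolute.

Suppose that there is an exact cover. Take as axes the normalized vectors
$(1;\eta\by')$, where $\by'$ runs over the $K$ hubs. By \eqref{eq:lift}, for
large $N$ each column is within angle $\eta(1+O(\eta^2))\le\alpha$ of its axis,
and $\beta_{ij}\ge2\sqrt3\,\eta(1-O(\eta^2))>4c\alpha$. This is the first case of
the theorem.

Suppose that there is no exact cover. For a block $I$ with data points $C$, the
vector $\bw_I$ is a nonnegative combination of columns, hence a multiple of some
$(1;\eta\by')$ with $\|\by'\|\le26$. Lemma~\ref{lem:r1} and \eqref{eq:lift} give
$\err(I)\ge\eta^2(\cost(C)-O(|C|\eta^2))$. Since $\fro{\bV}^2=N(1+O(\eta^2))$,
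\[
\frac{\OPT}{\fro{\bV}^2}\ge\eta^2\Big(1+\frac\eta3-O(\eta^2)\Big)>\alpha^2
\]
for large $N$. This is the second case.

Finally, $\sin\alpha<\alpha$. An algorithm as in the last sentence of the theorem
would therefore distinguish the two cases, since its output can be checked.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hard2}}\label{app:2}
It is NP-complete to decide whether the edges of a simple tripartite graph can be
partitioned into triangles~\cite{Colbourn}. Orient the edges cyclically between
the three parts, so that every triangle is a directed cycle. We may assume that
in-degree equals out-degree at every vertex, as otherwise the answer is no. The
number of arcs is then $N=3K$ for an integer $K$, and we may assume $K\ge2$. Let
$\mb M$ be the signed vertex--arc incidence matrix, and put
$\mb G:=\mb M^T\mb M$. The diagonal entries of $\mb G$ are $2$, and the others
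lie in $\{0,\pm1\}$.

The columns of $\bV$ are indexed by the arcs. For each pair $p<q$ with
$G_{pq}\ne0$, include the two rows $(\mb1\pm(\mb e_p-G_{pq}\mb e_q))^T$. If arc
$p$ occurs in $d_p\le N-1$ such pairs, also include $2(N-d_p)$ copies of the row
$\mb e_p^T$. All entries lie in $\{0,1,2\}$, and
\begin{equation}\label{eq:gram}
\bV^T\bV=\gamma\mb1\mb1^T+\lambda\mb I-2\mb G,
\end{equation}
where $\gamma>0$ is twice the number of pairs and $\lambda:=2N+4$. Every column
has squared norm $\gamma+\lambda-4$. Define $\alpha\in(0,\pi/2)$ by
\[
\cos^2\alpha:=\frac{\gamma+\lambda/3}{\gamma+\lambda-4}.
\]

Suppose that the arcs are partitioned into triangles $T$. Their indicator vectors
satisfy $\mb M\mb1_T=\mb0$, so $\bV^T\bV\mb1_T=3\gamma\mb1+\lambda\mb1_T$. Take
the normalized vectors $\bV\mb1_T$ as axes. Then each column is at angle exactly
$\alpha$ from the axis of its triangle, and
$\cos\beta_{ij}=\gamma/(\gamma+\lambda/3)$ for $i\ne j$. Since
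$\gamma^2(\gamma+\lambda-4)<(\gamma+\lambda/3)^3$, we get $\beta_{ij}>\alpha$.

Conversely, suppose that some NMF $\bW\bH$ with $K$ factors has relative error at
most $\sin\alpha$. Let $\bPi$ be the orthogonal projection onto the row space of
$\bW\bH$. Then
\[
\fro{\bV-\bW\bH}^2=\fro{\bV}^2-\fro{\bV\bPi}^2+\fro{\bV\bPi-\bW\bH}^2,
\]
while \eqref{eq:gram} gives
\[
\fro{\bV\bPi}^2=\gamma\|\bPi\mb1\|^2+\lambda\operatorname{rank}\bPi
-2\fro{\mb M\bPi}^2\le\gamma N+\lambda K=\fro{\bV}^2\cos^2\alpha .
\]
The assumed error bound therefore forces
\[
\bPi\mb1=\mb1,\qquad\operatorname{rank}\bPi=K,\qquad\mb M\bPi=\mb0,\qquad
\bV\bPi=\bW\bH\ge0 .
\]
Every $\mb e_p^T$ is a row of $\bV$, so $\bPi$ is nonnegative. Thus $\bPi$ is a
symmetric stochastic matrix, and its fixed space is spanned by the indicator
vectors of the connected components of its support graph. This space is the range
of $\bPi$. So there are $K$ components, and their indicator vectors lie in the
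kernel of $\mb M$. Each component is then a nonempty set of arcs with equal in-
and out-degrees, and contains a directed cycle of length at least three. There
are $3K$ arcs in all, so every component is a triangle.\hfill$\blacksquare$

\end{document}
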